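\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{{\cal T}}
\newcommand{\dev}{{\sf d}}
\newcommand{\st}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\pf}[1]{\par\medskip\noindent{\it #1}\ }
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\title{Short-time protection of a zone for a nonlinear Fokker-Planck equation: sharp cost and periodic layers in the optimal short-range inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nondegenerate nonlinear Fokker-Planck equation in $\R^d$, $d\ge3$, is controlled by a bounded, time-independent input which is supported in a ball and acts through a radial kernel of range $R$. The cost measures the mass that reaches a compact set disjoint from the initial support, the input is free of charge, and the horizon $T$ tends to $0$. We assume that the mobility is positive at zero density and that the data satisfy a mild nondegeneracy condition. If $R\gg T$, no input improves the exponential rate of the cost. If $R\ll T$, the optimal rate obeys a Fermat principle in which the ball has an explicit refractive index. For $T^{3/2}\ll R\ll T$ we find the next term, with its sharp constant, and the shape of the optimal controls. On average along the shortest rays having maximal length in the ball, every optimal control is asymptotic there to a periodic bang-bang pattern of layers orthogonal to the ray. The width of the layers is explicit and of order $(RT^2)^{1/3}$.
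\end{abstract}

\section{Formulation of the problem}

We are concerned with the problem
$$\underset{\zeta\in{\cal M}}{\text{Minimize}}\ \ I(\zeta)=\int_0^T\!\!\int_{\R^d}G(t,x)\rho^\zeta(t,x)\,dx\,dt+\int_{\R^d}G_f(x)\rho^\zeta(T,x)\,dx,\leqno({\bf P})$$
in which $d\ge3$, $0<T\le1$, and the state $\rho^\zeta$ solves
\begin{equation}\label{fp}
\partial_t\rho=\Delta\beta(\rho)+\nabla\cdot(b(\rho)\rho\,\nabla V),\qquad \rho(0)=\rho_0,\qquad V={\cal G}_R*\zeta .
\end{equation}
Given $M>0$ and the open ball $\Omega=B(0;R_0)$, the admissible set is
$${\cal M}=\{\zeta\in L^\infty(\R^d);\ 0\le\zeta\le M\ \text{a.e.},\ \ \zeta=0\ \text{a.e. outside }\Omega\}.$$
The kernel is ${\cal G}_R(x)=R^{-d}{\cal G}(x/R)$, where ${\cal G}\in C^2_0(\R^d)$ is radial, has integral $1$, is positive for $|x|<1$ and vanishes elsewhere.

This problem was introduced by Ani\c{t}a \cite{A1}, where it is called $(\tilde P)$. An immobile repeller of density $\zeta$ acts within the distance $R$ on a population of density $\rho$. The interpretation proposed in \cite[Section 6]{A1} is that $G$ and $G_f$ approximate characteristic functions, so that the population is to be kept out of a zone. That paper proves that an optimal control exists and derives first order conditions. It leaves open how much protection can be achieved and what an optimal repeller looks like. We address both questions for short horizons.

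The following hypotheses are in force throughout.
\begin{itemize}
\item[{\bf (H1)}] $\beta$ and $s\mapsto\beta(s)/s$ belong to $C^2(\R)$, $\beta(0)=0$ and $0<\gamma_0\le\beta'\le\gamma_1$.
\item[{\bf (H2)}] $b\in C^1(\R)$ is bounded, $b\ge0$ on $[0,\infty)$, $b(0)>0$, and $b^*(s)=b(s)s$ satisfies $|(b^*)'|\le\alpha\beta'$ for some $\alpha>0$.
\item[{\bf (H3)}] $\rho_0$ is a bounded probability density. Its support is denoted by $S$.
\item[{\bf (H4)}] $G\in C([0,1]\times\R^d)$ and $G_f\in C(\R^d)\cap H^1(\R^d)$ are nonnegative and vanish for $x\notin K$, where $K\ne\emptyset$ is compact and $K\cap S=\emptyset$.
\item[{\bf (H5)}] For each $x\in S$ there is $k$ such that, for all small $\delta>0$, $\rho_0\ge\delta^k$ a.e. on some ball of radius $\delta$ contained in $B(x;k\delta)$. The same holds with $K,G_f$ in place of $S,\rho_0$.
\end{itemize}
Apart from $b(0)>0$, (H1)--(H3) are the assumptions of \cite{A1}. (H5) holds if $S$ and $K$ are closures of bounded Lipschitz domains on which $\rho_0$ and $G_f$ are bounded below by a multiple of a power of the distance to the boundary.

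Let $m(T,R)=\min_{\cal M}I$ and
$$D=\beta'(0),\qquad \mu=\frac{b(0)M}{2D},\qquad n=\cosh\mu .$$
For a rectifiable curve $\gamma$, let $|\gamma|$ be its length and $|\gamma|_\Omega$ the length of its part in $\Omega$. If $\Omega$ has refractive index $s\ge1$, the optical distance from $S$ to $K$ is
$${\cal L}(s)=\min\{|\gamma|+(s-1)|\gamma|_\Omega;\ \gamma\text{ joins $S$ to }K\}.$$
We put $L={\cal L}(n)$ and $L_0={\cal L}(1)={\rm dist}(S,K)$. The curves realizing $L$ are called {\it rays}, and $L_\Omega$ is the maximum of $|\gamma|_\Omega$ over all rays. With $W(v)=\cosh\mu-\cosh v$ and $\Gamma(s)=\int_{y_1<s}{\cal G}(y)dy$, we define
$$\sigma=\int_{-1}^1W\big(\mu(2\Gamma(s)-1)\big)ds,\qquad l_*=\Big(\frac{3\sigma}{n\sinh^2\mu}\Big)^{1/3},\qquad e_*=\frac{3\sigma}{2l_*},\qquad \kappa=\frac{L}{2DT}.$$

\st{Theorem 1.1 (The optimal cost).}{\it Assume (H1)--(H5).
\begin{itemize}
\item[(i)] There is $C$ such that, for all small $T$ and all $0<R\le T$,
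$$|4DT\log m(T,R)+L^2|\le C\big((R/T)^{2/3}+T^{1/3}\big).$$
\item[(ii)] In the limit
\begin{equation}\label{regime}
T\to0,\qquad R/T\to0,\qquad R/T^{3/2}\to\infty,
\end{equation}
we have $\ -4DT\log m(T,R)=L^2-\big(2e_*LL_\Omega+o(1)\big)(\kappa R)^{2/3}$.
\item[(iii)] If $T\to0$ and $R/T\to\infty$, then $-4DT\log m(T,R)\to L_0^2$. This rate is attained by $\zeta=0$.
\end{itemize}}

Let $\Pi$ be the characteristic function of $\bigcup_{i\in\mathbb Z}[2i,2i+1)$, and let
$$h=l_*\Big(\frac R{\kappa^2}\Big)^{1/3}=\Big(\frac{12\,\sigma D^2\,T^2R}{L^2\cosh\mu\,\sinh^2\mu}\Big)^{1/3}.$$

\st{Theorem 1.2 (The optimal controls).}{\it Assume (H1)--(H5) and (\ref{regime}). Let $\zeta_T$ be any optimal controls or, more generally, any controls with $\log I(\zeta_T)\le\log m(T,R)+o(R^{2/3}T^{-5/3})$. Let $\gamma$ be a ray with $|\gamma|_\Omega=L_\Omega>0$, and let $\Sigma\subset\gamma\cap\Omega$ be a compact segment of positive length and unit direction $e$ which contains no end point of $\gamma$. Put $U_T=\{x;\ {\rm dist}(x,\Sigma)<T^{1/3}\}$. Then, for every $N>0$,
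\begin{equation}\label{layers}
\frac1{|U_T|}\int_{U_T}\ \min_{s\in\R}\int_{|y|<N}\big|\zeta_T(x+hy)-M\,\Pi(y\cdot e+s)\big|\,dy\ dx\longrightarrow0 .
\end{equation}}

Thus the optimal repeller alternates between full and empty layers of the same width $h$. For example, let $K=\{|x|\le a_1\}$ and $S=\{a_2\le|x|\le a_3\}$ with $a_1<a_2\le R_0$. The rays are the radial segments, $L=nL_0$, and (\ref{layers}) holds along each of them. The layers multiply the exponent of the uncontrolled cost by $\cosh^2\mu$, whereas a solid wall does not increase it at all (Remark 6.1). By \cite[Section 2]{A1}, $I(\zeta)$ is the expected cost of a controlled McKean-Vlasov equation, so both theorems also apply to that stochastic problem.

Existence results and optimality conditions for related problems with nonlocal action are given in \cite{A2,AD}. For logistic models, optimal controls are known to fragment when the diffusion is small, with a lower bound on their total variation \cite{MR,MNP}. Bounded potentials which accelerate a one-dimensional diffusion are optimized in \cite{CG}, and periodic optimal potentials were observed numerically for a Schr\"odinger problem in \cite{OW}. We know of no earlier result that identifies a periodic pattern, with its period, in the optimal controls of a Fokker-Planck equation.

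Several ingredients are classical. The number $n$ is suggested by the Lifson-Jackson formula \cite{LJ} for diffusion in a periodic potential, and layered materials are familiar in optimal design \cite{MT}. Gaussian asymptotics for a given operator go back to \cite{V}; see \cite{N} for periodic coefficients. Here we need a bound which is sharp to second order and uniform over all controls, whatever their length scales. We obtain it from a logarithmic estimate in the spirit of Moser \cite{Mo}. Its remainder turns out to be an energy of Ohta-Kawasaki type \cite{OK}. In one dimension, periodicity and the exponent $2/3$ for such energies are due to M\"uller \cite{Mu}, and (\ref{layers}) is modelled on the convergence of micro-patterns in \cite{AM}. Recent work on lamellae in higher dimension, such as \cite{Re}, is not needed, because a gradient constraint makes our limit problem one-dimensional. The upper bound uses exponential weights, as in \cite{Da}.

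Section 2 relates (\ref{fp}) to a weighted heat equation. In section 3 we bound the cost of an arbitrary control from below, and in section 4 we analyse the remainder in this bound. Section 5 constructs nearly optimal controls and completes the proofs. Some comments are collected in section 6. The letters $C,c$ denote positive constants independent of $T$, $R$ and $\zeta$.

\section{The nonlinear Fokker-Planck equation and its relationship to a weighted heat equation}

By \cite[Section 2 and Lemma 5.1]{A1}, $\rho=\rho^\zeta$ is a bounded distributional solution of (\ref{fp}), it belongs to $C([0,T];L^1)\cap L^2(0,T;H^1)$, and each $\rho(t)$ is a probability density. Note that $V\in C_0^2$ and $0\le V\le M$. Regard (\ref{fp}) as a linear equation with coefficients $\beta'(\rho)$ and $b(\rho)\nabla V$, and apply in turn the interior De Giorgi-Nash, Schauder and $L^p$ theories \cite{Li}. For $t>0$ this shows that $\rho$ and $\nabla\rho$ are continuous, and that $\partial_t\rho,\nabla^2\rho\in L^p_{loc}$ for all $p<\infty$. This regularity is used only to justify the computations.

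From now on the variables are $\kappa x$ and $D\kappa^2t$, and $\beta,b$ are divided by $D$. We keep the names of all functions and do not renormalize $\rho$, whose mass becomes $\kappa^d$. Equation (\ref{fp}) keeps its form, with $\beta'(0)=1$ and $b(0)M=2\mu$. The three sets become $\kappa S,\kappa K,\kappa\Omega$, while the range and the horizon become
$$r=\kappa R,\qquad \TT=\frac{\kappa L}2=\frac{L^2}{4DT}.$$
We write
$$\xi=\mu-b(0)\zeta,\qquad v={\cal G}_r*\xi=\mu-b(0)V,\qquad a=e^v,$$
so that $|\xi|,|v|\le\mu$.

The function $F=b^*\circ\beta^{-1}$ is $C^1$ with bounded derivative, $F(0)=0$, and $F'(y)=b(0)+O(y)$. Let $Y(s,w)$ be the flow given by $\partial_sY=-F(Y)$, $Y(0,w)=w$. Then $Y_w=\exp(-\int_0^sF'(Y))$. Define $w(t,x)\ge0$ by $\beta(\rho)=Y(V,w)$. We have $c\rho\le w\le C\rho$ and
\begin{equation}\label{flux}
\nabla\beta(\rho)+b^*(\rho)\nabla V=Y_w(V,w)\nabla w .
\end{equation}
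Hence $\nabla V$ disappears from the equation, which reads
\begin{equation}\label{weq}
A_0\,\partial_tw=\nabla\cdot(A\nabla w),\qquad A=e^\mu Y_w(V,w),\quad A_0=A/\beta'(\rho).
\end{equation}
Both coefficients are functions of $(x,w)$, lie between two positive constants, and equal $a(x)(1+O(w))$.

\st{Lemma 2.1.}{\it There are functions $z,Z\in C([0,\TT];L^1_{loc})$, $\nu\ge0$ and a vector field $j$ such that
\begin{gather}
\partial_tZ+\nabla\cdot j=\big(1+O(\kappa^{-1})\big)\frac{|j|^2}a+\nu,\label{log1}\\
\nabla z=-\big(1+O(\kappa^{-1})\big)\frac ja,\qquad Z=az+O(\kappa^{-1}),\label{log2}\\
\min\{w,\kappa^{-1}\}\le e^z\le e^{-\kappa^2}+3w.\label{log3}
\end{gather}}

\pf{Proof.}Let $g(w)=\log\big(e^{-\kappa^2}+\kappa^{-1}[1-(1-\kappa w)_+^3]\big)$. The function $e^g$ is positive, $C^2$, concave and nondecreasing on $[0,\infty)$, and constant for $w\ge1/\kappa$. Thus $g''+(g')^2\le0$ and $0\le wg'(w)\le1$. Put
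$$z=g(w),\qquad j=-A\nabla z,\qquad \nu=-A\big(g''+(g')^2\big)|\nabla w|^2,$$
$$Z=a\,g(0)+\int_0^wA_0(x,s)g'(s)\,ds.$$
Multiplying (\ref{weq}) by $g'(w)$ gives $\partial_tZ+\nabla\cdot j=|j|^2/A+\nu$. Where $j\neq0$ we have $w<1/\kappa$, and so $A=a(1+O(\kappa^{-1}))$. Moreover $|Z-az|\le C\int_0^{1/\kappa}sg'(s)ds\le C/\kappa$. The bounds (\ref{log3}) are immediate. Continuity in time holds because $z$ and $Z$ are Lipschitz functions of $\rho$.\fin

\section{A lower bound for the cost of an arbitrary control}

Let $\omega(x)=c_d(1-|x|^2)_+^2$ have integral $1$, and let $\omega_s=s^{-d}\omega(\cdot/s)$. We choose two lengths $1\le\Lambda\le P$ and set
$$\bar f=\omega_\Lambda*f,\qquad \eta=\frac1\Lambda+\frac\Lambda P+\frac P\kappa\ \ge\ \kappa^{-1/3}.$$
The bound $|\nabla\omega|^2\le C\omega$ and the Poincar\'e inequality for the weight $\omega$ (see \cite{Mo}) give
\begin{equation}\label{poinc}
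|\nabla\bar f|^2\le\frac C{\Lambda^2}\,\overline{|f|^2},\qquad \overline{|f-\bar f(x)|^2}\,(x)\le C\Lambda^2\,\overline{|\nabla f|^2}\,(x).
\end{equation}
Writing $\bar W$ for $\overline{W(v)}$, we also have the following form of Kantorovich's inequality:
\begin{equation}\label{kant}
\bar a\,\overline{a^{-1}}=(n-\bar W)^2-\big(\overline{\sinh v}\big)^2\le n^2 .
\end{equation}

Fix $x_0\in S$ and $x_1\in K$. If $\eta$ is small, (H5) with $\delta=2P/\kappa$ provides points $y_0,y_1$ such that $|y_i-\kappa x_i|\le CP$, $\rho_0\ge\kappa^{-C}$ on $B(y_0;2P)$ and $G_f\ge\kappa^{-C}$ on $B(y_1;2P)$.

\st{Lemma 3.1.}{\it Let $X:[0,\TT]\to\R^d$ be a Lipschitz path from $y_0$ to $y_1$ with $|\dot X|\le3$. Put $q(t,x)=\omega_P(x-X(t))$ and
$${\cal D}(t,x)=\frac1{\bar a(x)}\int\omega_\Lambda(x-y)\Big(\frac{|j(t,y)-\frac12\bar a(x)\dot X(t)|^2}{a(y)}+\nu(t,y)\Big)dy\ \ge0.$$
If $\eta$ is small enough, then for every $R>0$ and $\zeta\in{\cal M}$,
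$$\log I(\zeta)\ge\int_0^\TT\!\!\int q\Big[(1-C\eta){\cal D}-\frac14|\dot X|^2\,\bar a\,\overline{a^{-1}}\Big]dx\,dt-C\eta\kappa .$$}

\pf{Proof.}Let $\hat z=\bar Z/\bar a$. Since $\partial_tq=-\dot X\cdot\nabla q$, we have
$$\frac d{dt}\int q\hat z=\int q\,\frac{\partial_t\bar Z}{\bar a}+\int q\,\dot X\cdot\overline{\nabla z}-\int(\hat z-\bar z)\,\dot X\cdot\nabla q .$$
By (\ref{log2}) and (\ref{poinc}), $|\hat z-\bar z|\le C\Lambda(\overline{|j|^2})^{1/2}+C/\kappa$. As $\int|\nabla q|^2/q\le CP^{-2}$, the last integral is at most $C(\Lambda/P)\int q(1+\overline{|j|^2})$ in absolute value. In the other two integrals we use (\ref{log1}), (\ref{log2}) and $|\nabla\cdot\bar j|\le C\Lambda^{-1}(\overline{|j|^2})^{1/2}$. The result is
$$\frac d{dt}\int q\hat z\ge\int q\Big[\frac{\overline{|j|^2/a}+\bar\nu}{\bar a}-\dot X\cdot\overline{j/a}-C\eta\big(1+\overline{|j|^2}\big)\Big].$$
The first two terms in the bracket add up to ${\cal D}-\frac14|\dot X|^2\bar a\,\overline{a^{-1}}$, and $\overline{|j|^2}\le C(1+{\cal D})$.

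It remains to estimate $\int q\hat z$ at the end points. We have $\int q\hat z=\int z\,\pi_t+O(\kappa^{-1})$, where $\pi_t=a\,\omega_\Lambda*(q/\bar a)$ is a probability density, bounded by $C$ and supported in the ball of radius $2P$ about $X(t)$. By (\ref{log3}), $\int z(0)\pi_0\ge-C\log\kappa$. By (\ref{log3}) and Jensen's inequality,
$$\int z(\TT)\pi_\TT\le\log\Big(e^{-\kappa^2}+C\int_{B(y_1;2P)}\rho(\TT)\Big)\le\log\big(e^{-\kappa^2}+\kappa^CI(\zeta)\big).$$
Integrating in time and using $\log\kappa\le\eta\kappa$, we obtain the asserted lower bound for the last expression. That bound is at least $-C\kappa$, so the term $e^{-\kappa^2}$ can be dropped. The factor $\kappa^C$ is absorbed in $C\eta\kappa$.\fin

\st{Remark 3.1.}Suppose that $T\to0$ and $r\to\infty$. Take $P=\kappa^{2/3}$, $\Lambda=\min\{r,\kappa\}^{1/3}$ and $X$ affine. Then $\eta\to0$. If $|x_0-x_1|=L_0$, then $|\dot X|\to2L_0/L$. Since $|\nabla v|\le C/r$, we have $\bar a\,\overline{a^{-1}}\to1$ uniformly. Therefore
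\begin{equation}\label{lowlong}
\log m(T,R)\ge-\TT\big(L_0^2/L^2+o(1)\big).
\end{equation}

From here to the end of section 5 we take
$$\Lambda=\kappa^{1/3},\qquad P=2\kappa T^{1/3}.$$
Thus $P$ is a constant multiple of $\kappa^{2/3}$, and $\eta\le C\kappa^{-1/3}$.

Suppose that $R\le T$, so that $r\le C$. Let $\gamma$ be a ray, with end points $x_0,x_1$. By minimality it is a simple curve and is straight inside $\Omega$. Fix finitely many (possibly no) disjoint compact segments $\Sigma_i\subset\gamma\cap\Omega$ which avoid $x_0$ and $x_1$.

To build $X$, start from the dilated curve $(\kappa+3P/R_0)\gamma$ and replace the image of each $\Sigma_i$ by $\kappa\Sigma_i$. Connect the pieces to each other and to $y_0,y_1$ by segments of length $O(P)$. Travel with speed $2$ on the image of $\gamma\setminus\Omega$, and with speed $2/n$ on the rest. This takes the time $\kappa L/2+O(P)$. We make it exactly $\TT$ by multiplying the speed outside the segments $\kappa\Sigma_i$ by a factor $1+O(\eta)$.

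The image of $\gamma\setminus\Omega$ is at distance at least $3P>P+\Lambda+r$ from $\kappa\Omega$. While $X$ is on that image, $\bar a\,\overline{a^{-1}}=1$ on the support of $q$. At the other times we use (\ref{kant}). Hence $\frac14|\dot X|^2\bar a\,\overline{a^{-1}}\le1+C\eta$ on the support of $q$ at all times. Let ${\cal I}_i$ be the time interval spent on $\kappa\Sigma_i$, and put
$$\lambda_i(x)=\int_{{\cal I}_i}q\,dt,\qquad {\cal E}_i(x)=1-\frac{\bar a\,\overline{a^{-1}}}{n^2}+\frac1{\lambda_i(x)}\int_{{\cal I}_i}q\,{\cal D}\,dt\ \ge0$$
(the latter where $\lambda_i>0$). Then $\int\lambda_i=n\kappa|\Sigma_i|/2$, and Lemma 3.1 yields the next result.

\st{Theorem 3.2.}{\it For small $T$, all $R\le T$ and all $\zeta\in{\cal M}$,
\begin{equation}\label{low}
\log I(\zeta)\ge-\TT-C\kappa^{2/3}+(1-C\kappa^{-1/3})\sum_i\int\lambda_i\,{\cal E}_i\,dx,
\end{equation}
where $C$ and the smallness of $T$ may depend on the chosen segments.}

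\section{The remainder term and the formation of layers}

Fix a unit vector $e$ and $N>0$. Let $\xi_*(s)=\mu(1-2\Pi(s/l_*))$ and $B=B(0;Nl_*)$. For a function $\xi$ with $|\xi|\le\mu$, we measure the local deviation from layers by
$$\dev[\xi](y)=\min_{s\in\R}\frac1{2\mu|B|}\int_B|\xi(y+y')-\xi_*(y'\cdot e+s)|\,dy'\ \in[0,1].$$
The following variational lemma is proved at the end of the section.

\st{Lemma 4.1.}{\it There is $c_N\in(0,1]$ with the following property. Consider a sequence of numbers $\varepsilon\to0$ and $\Lambda'\to\infty$, of functions $\xi$ with $|\xi|\le\mu$, of functions $u\in W^{1,1}_{loc}$ and of fields $E\in L^2_{loc}$ with $\nabla\cdot E\in L^1_{loc}$. Put $v={\cal G}_\varepsilon*\xi$ and
$${\cal F}=\frac{W(v)}\varepsilon+\frac12e^{-v}|E|^2,\qquad {\cal R}=|\nabla\cdot E+2\sinh v|+|\nabla u-e^{-v}e| .$$
If $\int\omega_{\Lambda'}{\cal R}\to0$, then $\ \liminf\int\omega_{\Lambda'}\big({\cal F}-c_N\dev[\xi]^2\big)\ge e_*$.}
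\medskip

We return to the control problem and assume (\ref{regime}). Consider one segment $\Sigma_i$, with direction $e$ given by the motion of $X$. Reversing $e$ does not change $\dev$. Let
$$\dev_i(x)=\dev[\xi(r^{1/3}\,\cdot)](r^{-1/3}x).$$
Since $\kappa h=l_*r^{1/3}$, the function $\dev_i(\kappa\,\cdot)$ is a fixed multiple of the minimum in (\ref{layers}).

For $0<\tau<1/4$, let ${\cal C}_i$ be the cylinder of radius $(1-\tau)P$ whose axis is $\kappa\Sigma_i$ shortened by $P$ at each end. For small $T$ it carries at least the fraction $1-C\tau$ of $\int\lambda_i$.

\st{Lemma 4.2.}{\it In the limit (\ref{regime}) we eventually have, for all $\zeta\in{\cal M}$ and $x\in{\cal C}_i$,
$${\cal E}_i(x)\ge\frac2n\,r^{2/3}\Big(e_*-\tau+c_N\overline{\dev_i^2}(x)\Big).$$}

\pf{Proof.}Suppose that the inequality fails along a sequence of $T,R,\zeta,x$. Then ${\cal E}_i(x)=O(r^{2/3})\to0$. All bars below are evaluated at $x$.

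Let $p(t)=q(t,x)/\lambda_i(x)$ for $t\in{\cal I}_i$, let $\langle f\rangle=\int_{{\cal I}_i}pf\,dt$, and put $J=\langle j\rangle$. Because $x\in{\cal C}_i$, the weight $p$ vanishes at the ends of ${\cal I}_i$ and is proportional to $(t_1^2-(t-t_0)^2)_+^2$, with $t_1\ge c\sqrt\tau P$. Hence $\int\dot p^2/p\le C_\tau P^{-2}$. With $\theta=\bar a/n$, (\ref{kant}) gives
\begin{equation}\label{defect}
{\cal E}_i(x)=\frac{\bar W(2n-\bar W)+(\overline{\sinh v})^2}{n^2}+\frac1{\bar a}\,\overline{\big\langle|j-\theta e|^2/a+\nu\big\rangle}.
\end{equation}
All the terms are nonnegative. It follows that $\bar W\to0$, $\bar a\to n$, $\overline{a^{-1}}\to n$ and $\overline{\langle|j-e|^2+\nu\rangle}\to0$.

Let $\Theta=-\int\dot p\,z\,dt$. By (\ref{log2}), $|\nabla\Theta|^2\le C_\tau P^{-2}\langle|j|^2\rangle$. So (\ref{poinc}) gives $\overline{|\Theta-\bar\Theta|^2}\le C_\tau(\Lambda/P)^2\to0$. Also $\langle\partial_tZ\rangle=a\Theta+O(\kappa^{-1})$. Averaging (\ref{log1}) in time we therefore get
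$$\nabla\cdot J=a^{-1}-a\,\bar\Theta+f,\qquad \overline{|f|}\to0 .$$
By (\ref{poinc}), $\overline{\nabla\cdot J}=O(1/\Lambda)$, and consequently $\bar\Theta\to1$. Together with (\ref{log2}), this proves
\begin{equation}\label{resid}
\overline{|\nabla\cdot J+2\sinh v|}+\overline{|\nabla\langle z\rangle+e/a|}\longrightarrow0 .
\end{equation}

Now write the space variable as $x+r^{1/3}y$, and set
$$\varepsilon=r^{2/3},\qquad \Lambda'=r^{-1/3}\Lambda,\qquad E=r^{-1/3}(J-\theta e),\qquad u=-r^{-1/3}\langle z\rangle .$$
In the variable $y$ the kernel has range $\varepsilon$, and (\ref{resid}) says that $\int\omega_{\Lambda'}{\cal R}\to0$. By (\ref{defect}) and Jensen's inequality in time,
$${\cal E}_i(x)\ge\Big(\frac2n-o(1)\Big)r^{2/3}\int\omega_{\Lambda'}{\cal F}.$$
Lemma 4.1 now gives a contradiction.\fin

\st{Theorem 4.3.}{\it Assume (\ref{regime}), let $\gamma,\Sigma,N$ be as in Theorem 1.2, and let $\zeta_T\in{\cal M}$ be arbitrary. Denote by $\delta_T$ the left-hand side of (\ref{layers}). There is $c>0$ such that
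\begin{equation}\label{low2}
\liminf\Big(\frac{\log I(\zeta_T)+\TT}{\kappa r^{2/3}}-c\,\delta_T^2\Big)\ge e_*L_\Omega .
\end{equation}
If $L_\Omega=0$, then (\ref{low2}) holds without the term $c\delta_T^2$.}

\pf{Proof.}By (\ref{regime}), $\kappa^{2/3}=o(\kappa r^{2/3})$. So the case $L_\Omega=0$ follows from (\ref{low}).

Otherwise choose the segments so that $\sum|\Sigma_i|\ge L_\Omega-\tau$ and $\Sigma$ lies in the relative interior of $\Sigma_1$. For small $T$, the $\Lambda$-neighbourhood of $\kappa U_T$ is contained in ${\cal C}_1$, and $\lambda_1\ge cP^{1-d}$ on it. Thus
$$\int_{{\cal C}_1}\lambda_1\overline{\dev_1^2}\ge cP^{1-d}\int_{\kappa U_T}\dev_1^2\ge c\kappa\,\delta_T^2,$$
with $c$ independent of $\tau$. Insert Lemma 4.2 into (\ref{low}) and recall that $\int\lambda_i=n\kappa|\Sigma_i|/2$. The lower limit in (\ref{low2}) is then at least $(1-C\tau)(e_*-\tau)(L_\Omega-\tau)$. Let $\tau\to0$.\fin

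\pf{Proof of Lemma 4.1.}We may assume that $e$ is the first coordinate vector. Let $Q=(0,H)\times(0,H^4)^{d-1}$ with $H$ large. In Steps 1--3 we consider a sequence with $\varepsilon\to0$, $\int_Q{\cal R}\to0$ and $|Q|^{-1}\int_Q{\cal F}\to{\cal F}_0\le e_*+1$. The constants do not depend on $H$.

{\it Step 1. Compactness.} Since $|\nabla v|\le C/\varepsilon$, the functions $\int_0^vW$ are bounded in $BV(Q)$. The primitive of $W$ is strictly increasing on $[-\mu,\mu]$. So, on a subsequence, $v\to v_0$ in $L^1(Q)$, and $v_0=\pm\mu$ a.e. The functions $\xi$ converge weakly to $v_0$ in $Q$. As $|\xi|\le\mu=|v_0|$, they converge in $L^1(Q)$.

We may also assume that $E\rightharpoonup E_0$ in $L^2(Q)$, and then $\nabla\cdot E_0=-2\sinh v_0$. The field $e^{-v_0}e$ is a limit of gradients, hence curl-free. Therefore $v_0$ depends only on $y_1$.

{\it Step 2. The cost of an interface.} The function $\Psi(s)=W(\mu(2s-1))$ is concave on $[0,1]$, with $\Psi(0)=0$ and $\Psi(s)=\Psi(1-s)$. Let ${\cal H}(y)=\Psi'(\Gamma(y_1)){\cal G}(y)$. Then $\int{\cal H}=0$, and an integration by parts gives $\int y\,{\cal H}=-\sigma e$.

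Suppose that $0\le\chi\le1$ and $\int\chi{\cal G}=\Gamma(s)$. Since $\Psi'\circ\Gamma$ is nonincreasing,
$$\int\chi{\cal H}\le\int_{y_1<s}{\cal H}=\Psi(\Gamma(s)).$$
Applying this also to $1-\chi$, we get $|\int\chi{\cal H}|\le\Psi(\int\chi{\cal G})$. With ${\cal H}_\varepsilon=\varepsilon^{-d}{\cal H}(\cdot/\varepsilon)$, this means that $W(v)\ge|{\cal H}_\varepsilon*\xi|/(2\mu)$ pointwise.

Now $\varepsilon^{-1}{\cal H}_\varepsilon*\xi\to\sigma\partial_1v_0$ in distributions on $Q$. Hence $v_0$ has finitely many jumps. They divide $(0,H)$ into $m_0$ intervals of lengths $l_1,\dots,l_{m_0}$, on which $v_0$ takes alternating values $v_i=\pm\mu$. By lower semicontinuity,
$${\cal F}_0\ge\frac{\sigma(m_0-1)}H+\frac1{2|Q|}\int_Qe^{-v_0}|E_0|^2 .$$

{\it Step 3. The one-dimensional problem.} Take a cut-off function $0\le\chi(y_2,\dots,y_d)\le1$, compactly supported in the cross-section of $Q$, with mean at least $1-C/H$ and $|\nabla\chi|\le CH^{-3}$. Average $E_0\cdot e$ over the cross-section with weight $\chi$. The derivative of this average differs from $-2\sinh v_0$ by $O(H^{-2})$ in $L^1(0,H)$. So the average is uniformly within $CH^{-2}$ of a function $f$ with $f'=-2\sinh v_0$. By Jensen's inequality,
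$$\sigma m_0+\frac12\int_0^He^{-v_0}f^2\le H{\cal F}_0+C .$$
In particular $\int_0^Hf^2\le CH$. Since $f$ is Lipschitz, $|f|\le CH^{1/3}$, and hence $|\int_0^H\sinh v_0|\le CH^{1/3}$.

Put $c_i=\frac16e^{-v_i}\sinh^2\mu$ and $c_*=\frac16n\sinh^2\mu$. Then
$$\sum c_il_i=c_*H+O(H^{1/3}),\qquad \sum c_i=c_*m_0+O(1),\qquad 2c_*l_*^3=\sigma,\qquad 3c_*l_*^2=e_* .$$
On the $i$-th interval $f$ is affine with slope $\pm2\sinh\mu$, so $\frac12\int e^{-v_0}f^2\ge c_il_i^3$ there. The identity $l^3=3l_*^2l-2l_*^3+(l-l_*)^2(l+2l_*)$ now gives
\begin{equation}\label{oned}
{\cal F}_0\ge e_*+c\,\Xi-CH^{-2/3},\qquad \Xi=\frac1H\sum_i(l_i-l_*)^2(l_i+2l_*).
\end{equation}

If $y+B\subset Q$, then $\dev[\xi](y)\to\dev[v_0](y)$. Moreover $\dev[v_0](y)\le C_N\max|l_i-l_*|$, the maximum being over the intervals within distance $Nl_*$ of $y_1$. This is trivial if the maximum exceeds $l_*/2$. Otherwise there are at most $C_N$ such intervals, and it suffices to align $\xi_*$ with one of them. Integrating in $y$, we find
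$$\limsup\frac1{|Q|}\int_Q\dev[\xi]^2\le C_N(\Xi+1/H).$$
In view of (\ref{oned}), there is $c_N\in(0,1]$, independent of $H$, such that
\begin{equation}\label{box}
\liminf\frac1{|Q|}\int_Q\big({\cal F}-c_N\dev[\xi]^2\big)\ge e_*-CH^{-2/3}.
\end{equation}

{\it Step 4. Conclusion.} Given $\tau>0$, fix $H$ with $CH^{-2/3}<\tau$. Arguing by contradiction with (\ref{box}), we find $\tau'>0$ such that the mean of ${\cal F}-c_N\dev[\xi]^2$ over $Q$ is at least $e_*-\tau$ whenever $\varepsilon$ and the mean of ${\cal R}$ are at most $\tau'$. Put $C'=(e_*+1)/\tau'$. For $\varepsilon\le\tau'$ and every translate $Q'$ of $Q$ we then have, with no condition on ${\cal R}$,
$$\frac1{|Q'|}\int_{Q'}\big({\cal F}+C'{\cal R}-c_N\dev[\xi]^2\big)\ge e_*-\tau .$$
Tile $\R^d$ by such translates, multiply each inequality by $|Q'|\inf_{Q'}\omega_{\Lambda'}$, and add. The sum of these weights tends to $1$ as $\Lambda'\to\infty$. Since ${\cal F},{\cal R}\ge0$ and $\dev\le1$, the lower limit in the lemma is at least $e_*-\tau$. Finally let $\tau\to0$.\fin

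\section{Nearly optimal controls. Proofs of Theorems 1.1 and 1.2}

We use two auxiliary results, whose proofs are given at the end of the section. The first one turns a linear differential inequality into a bound for the nonlinear equation.

\st{Lemma 5.1.}{\it Let $\psi$ be smooth and tend to $-\infty$ at infinity, with $|\nabla\psi|\le1$, $|\nabla^2\psi|\le C/P$, $\psi\le P$ on $\kappa S$ and $\psi\ge7P$ on $\kappa K$. Let $\zeta\in{\cal M}$ be such that $V=0$ on $\{\psi<3P\}$. Let $\varphi\in C^2$ satisfy
$$|\varphi|\le C(1+|\psi|),\qquad |\nabla\varphi|\le C,\qquad |\Delta\varphi|+|\nabla V|\le C\kappa^{1/2},$$
and, for some constant $\lambda\ge0$,
$$\Delta\varphi+|\nabla\varphi|^2+\nabla v\cdot\nabla\varphi\le\lambda\quad\text{on }\{\psi>6P\}.$$
Then $\log I(\zeta)\le\lambda\TT-\min_{\kappa K}\varphi+CP$ for small $T$.}
\medskip

The second one concerns a periodic problem in one variable. Fix $0<\tau<1$, and put
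$$r_1=\max\{r,\kappa^{-1/2}\},\qquad \ell=l_*r_1^{1/3}.$$
Let $\xi_1$ be the mollification at scale $\tau r_1$ of $\mu(1-2\Pi(s/\ell))$. Thus $\xi_1(s+\ell)=-\xi_1(s)$ and $|\xi_1^{(i)}|\le C_\tau r_1^{-i}$. For a parameter ${\sf p}=(p,\vartheta,k)\in\R^d\times\R\times\R$ with $|p|\le1$, $0\le\vartheta\le1$ and $1\le k\le n$, let
$${\sf v}(s,{\sf p})=\vartheta\int{\cal G}(y)\,\xi_1(s-r_1p\cdot y)\,dy .$$

\st{Lemma 5.2.}{\it There is $C_0$, independent of $\tau$, such that the following holds when $r_1$ is small (depending on $\tau$) and $n_0=n-(e_*+C_0\tau)r_1^{2/3}$. There is a smooth function $\Phi(s,{\sf p})$ with
$$|\Phi-n_0s|+|\partial_{\sf p}\Phi|+|\partial^2_{\sf p}\Phi|\le C_\tau\ell,\qquad |\Phi_s|+|\partial_{\sf p}\Phi_s|+r_1|\Phi_{ss}|\le C_\tau,$$
such that $\ \Phi_{ss}+\Phi_s^2+{\sf v}_s\Phi_s\le k^2\ $ whenever $\vartheta=1$ or $k=n_0$.}

\st{Theorem 5.3.}{\it If $T$ and $r$ are small (depending on $\tau$), there is a smooth $\zeta\in{\cal M}$ with
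\begin{equation}\label{up}
\log I(\zeta)\le-\TT+\kappa\big(L-{\cal L}(n_0)\big)+C_\tau\kappa^{2/3}.
\end{equation}}

\pf{Proof.}The constants in this proof may depend on $\tau$. Let $\Omega_i=B(0;\kappa R_0-iP)$. Let $\psi_0$ be the distance to $\kappa K$ when length is weighted by $1$ in $\Omega_4$ and by $1/n_0<1$ outside, and let $L_1=\inf_{\kappa S}\psi_0$.

A curve that nearly realizes $L_1$ stays in $B(0;C\kappa)$. Apply to it the dilation that maps $\Omega_4$ onto $\kappa\Omega$, and reconnect its ends to $\kappa S$ and $\kappa K$. This shows that $n_0L_1\ge\kappa{\cal L}(n_0)-CP$.

Let $\psi$ be the mollification of $L_1-\psi_0$ at scale $P$. It satisfies the hypotheses of Lemma 5.1. In addition,
$$|\nabla^3\psi|\le CP^{-2},\qquad |\nabla\psi|\le1/n_0\ \text{ outside }\Omega_3,\qquad n_0\psi\ge\kappa{\cal L}(n_0)-CP\ \text{ on }\kappa K .$$

Choose smooth functions $k(x)\in[1,n_0]$ and $\vartheta(x)\in[0,1]$, whose derivatives of order $i\le2$ are $O(P^{-i})$, such that
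$$k=1\text{ on }\Omega_3,\quad k=n_0\text{ outside }\Omega_2,\qquad \vartheta=1\text{ on }\Omega_2,\quad \vartheta=0\text{ outside }\Omega_1 .$$
Then $k|\nabla\psi|\le1$ everywhere, and at each point $\vartheta=1$ or $k=n_0$. Let $\chi$ be a smooth cut-off function equal to $0$ on $\{\psi\le4P\}$ and to $1$ on $\{\psi\ge5P\}$. Define
$$\zeta=\frac{\chi\,\vartheta\,(\mu-\xi_1(\psi))}{b(0)}\in{\cal M},\qquad {\sf p}(x)=\Big(\frac r{r_1}\nabla\psi,\vartheta,k\Big),\qquad \varphi=\Phi(\psi,{\sf p}).$$
We have $V=0$ on $\{\psi<3P\}$ and $|\nabla V|\le C/r_1\le C\kappa^{1/2}$.

On $\{\psi>6P\}$, $\nabla v={\cal G}_r*(\vartheta\,\xi_1'(\psi)\nabla\psi)+O(1/P)$. On a ball of radius $r\le r_1$, the field $\vartheta\nabla\psi$ varies by $O(r/P)$, and $\psi$ differs from its linearization by $O(r^2/P)$. Hence
$$\nabla v={\sf v}_s(\psi,{\sf p})\nabla\psi+O(1/P).$$
By Lemma 5.2,
$$\nabla\varphi=\Phi_s\nabla\psi+O(\ell/P),\qquad \Delta\varphi=\Phi_{ss}|\nabla\psi|^2+O(1/P).$$
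Since $|{\sf v}_s|\le C/r_1$ and $r_1\ge\kappa^{-1/2}$, it follows that on $\{\psi>6P\}$
$$\Delta\varphi+|\nabla\varphi|^2+\nabla v\cdot\nabla\varphi\le k^2|\nabla\psi|^2+\frac{C\ell}{r_1P}\le1+C\kappa^{-1/3}.$$
Lemma 5.1 gives $\log I(\zeta)\le\TT-\kappa{\cal L}(n_0)+C\kappa^{2/3}$. This is (\ref{up}), because $\kappa L=2\TT$.\fin

\pf{Proof of Theorems 1.1 and 1.2.}Both $|\gamma|$ and $|\gamma|_\Omega$ are lower semicontinuous under uniform convergence, since $\Omega$ is open. So ${\cal L}(s)$ is attained by some curve $\gamma_s$, and $L\le{\cal L}(s)+(n-s)|\gamma_s|_\Omega$.

As $s\uparrow n$, subsequences of $\gamma_s$, parametrized with constant speed, converge to curves $\gamma$ with
$$L\le|\gamma|+(n-1)|\gamma|_\Omega\le\lim{\cal L}(s)\le L.$$
Thus $\gamma$ is a ray, and neither of the two lengths drops in the limit. The same argument for a sequence of rays shows that $L_\Omega$ is attained. We conclude that
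\begin{equation}\label{opt}
L-{\cal L}(s)\le(n-s)(L_\Omega+o(1))\qquad\text{as }s\uparrow n .
\end{equation}
Recall also that $4DT\,\TT=L^2$ and $4DT\kappa=2L$.

(i) The lower bound for $m$ is (\ref{low}) with no segments. For small $R/T$, the upper bound follows from (\ref{up}) and (\ref{opt}) with $\tau=1/2$. For the remaining $R\le T$ it follows from $m\le C$, after enlarging the constant.

(ii) Under (\ref{regime}) we eventually have $r_1=r$. Use (\ref{up}) and (\ref{opt}), and let $\tau\to0$. This gives
$$\limsup\frac{\log m(T,R)+\TT}{\kappa r^{2/3}}\le e_*L_\Omega .$$
Theorem 4.3 gives the matching lower bound. The same upper bound holds for $\log I(\zeta_T)$ if $\zeta_T$ is as in Theorem 1.2. So (\ref{low2}) forces $\delta_T\to0$, which proves that theorem.

(iii) Apply Lemma 5.1 with $\zeta=0$, with $\psi$ the mollification at scale $P$ of $\kappa L_0-{\rm dist}(\cdot,\kappa K)$, and with $\varphi=(L_0/L)\psi$, $\lambda=L_0^2/L^2+C/P$. We get $\log I(0)\le-\TT L_0^2/L^2+CP$, which matches (\ref{lowlong}).\fin

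\pf{Proof of Lemma 5.1.}We first show that $\rho\le C/\kappa$ on $\{\psi\ge2P\}$. Let $\chi_1$ be a fixed smooth nondecreasing function of $\psi/P$, equal to $0$ for $\psi\le P$ and to $1$ for $\psi\ge2P$. Define
$$w^+=\beta(\|\rho_0\|_\infty)\exp\big(t/\TT-\chi_1\log\kappa\big),\qquad \beta(\rho^+)=Y(V,w^+).$$
On $\{\psi>2P\}$ the flux of $\rho^+$ vanishes by (\ref{flux}), and $\partial_t\rho^+\ge0$. On $\{\psi<3P\}$ we have $V=0$, and for large $\kappa$
$$\partial_t\rho^+\ge\frac c\kappa\,w^+\ge\frac{C\log^2\kappa}{P^2}\,w^+\ge\Delta\beta(\rho^+).$$
So $\rho^+$ is a supersolution of (\ref{fp}), and $\rho^+(0)\ge\rho_0$. Kato's inequality gives
$$\partial_t(\rho-\rho^+)_+\le\Delta\big(\beta(\rho)-\beta(\rho^+)\big)_++\nabla\cdot\big({\bf 1}_{\rho>\rho^+}(b^*(\rho)-b^*(\rho^+))\nabla V\big).$$
The functions under the derivatives are bounded by multiples of $\rho\in L^\infty(0,\TT;L^1)$. Testing with cut-off functions that tend to $1$, we obtain $\rho\le\rho^+$. This proves the claim.

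Let $\chi_2$ be a similar cut-off function, equal to $0$ for $\psi\le6P$ and to $1$ for $\psi\ge7P$. The function $\phi=\chi_2e^\varphi$ has compact support, and
$$\frac d{dt}\int\rho\phi=\int\big(\beta(\rho)\Delta\phi-b^*(\rho)\nabla V\cdot\nabla\phi\big).$$
The region $\{6P\le\psi\le7P\}$ contributes at most $e^{CP}$. On $\{\psi>7P\}$ we have $\beta(\rho)=\rho(1+O(\kappa^{-1}))$ and $-b^*(\rho)\nabla V=\rho(1+O(\kappa^{-1}))\nabla v$. Therefore
$$\frac d{dt}\int\rho\phi\le(\lambda+C\kappa^{-1/2})\int\rho\phi+e^{CP}.$$
As $\int\rho_0\phi=0$, Gronwall's lemma gives $\int\rho(t)\phi\le e^{\lambda\TT+CP}$ for $t\le\TT$. It remains to note that $I(\zeta)\le C\sup_t\int_{\kappa K}\rho(t)$.\fin

\pf{Proof of Lemma 5.2.}Here $[f]$ denotes the mean of $f$ over a period $2\ell$. The Riccati equation
\begin{equation}\label{ric}
{\sf j}_s=k^2e^{\sf v}-{\sf j}^2e^{-\sf v}
\end{equation}
leaves the interval $[ke^{-\mu},ke^\mu]$ invariant, and its period map is a strict contraction there. So it has a unique $2\ell$-periodic solution ${\sf j}$ in this interval, and ${\sf j}$ is smooth in ${\sf p}$.

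The derivatives of ${\sf v}$ in ${\sf p}$ up to order two are bounded by $C_\tau$. The first, and then the second, derivatives of ${\sf j}$ in ${\sf p}$ are periodic solutions of $y_s+2{\sf j}e^{-\sf v}y=f$ with $|f|\le C_\tau$. Looking at their extrema, we see that they are bounded by $C_\tau$. In the same way, $\partial_k{\sf j}>0$. Put
$${\sf n}({\sf p})=[{\sf j}e^{-\sf v}],\qquad \Phi(s,{\sf p})=\frac{n_0}{\sf n}\int_0^s{\sf j}e^{-\sf v}.$$
The bounds on $\Phi$ follow, because $[\Phi_s]=n_0$ for every ${\sf p}$. By (\ref{ric}),
$$\Phi_{ss}+\Phi_s^2+{\sf v}_s\Phi_s=\frac{n_0}{\sf n}\,k^2-\frac{n_0}{\sf n}\Big(1-\frac{n_0}{\sf n}\Big){\sf j}^2e^{-2\sf v}.$$
It therefore suffices to prove that ${\sf n}\ge n_0$ when $\vartheta=1$ or $k=n_0$.

Dividing (\ref{ric}) by ${\sf j}$ and averaging gives $2{\sf n}=[{\sf j}e^{-\sf v}+k^2e^{\sf v}/{\sf j}]\ge2k$. This settles the case $k=n_0$.

For $\vartheta=1$ we may assume that $k=1$, by monotonicity. From (\ref{ric}) and the antiperiodicity of ${\sf v}$ we have $[{\sf j}^2e^{-\sf v}]=[e^{\sf v}]=[e^{-\sf v}]$. Hence
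\begin{equation}\label{nid}
{\sf n}=n-[W({\sf v})]-\tfrac12[({\sf j}-1)^2e^{-\sf v}].
\end{equation}
Without the mollification, each jump of the square wave would contribute $\sigma r_1|p|$ to $\int W({\sf v})$. The mollification changes this by at most $C\tau r_1$. So $[W({\sf v})]\le(\sigma+C\tau)r_1/\ell$.

Since $[({\sf j}^2-1)e^{-\sf v}]=0$, the function ${\sf j}$ takes the value $1$. Therefore ${\sf j}=1+O(\ell)$ and ${\sf j}_s=2\sinh{\sf v}+O(\ell)$. Also ${\sf v}$ equals the square wave outside the $2r_1$-neighbourhood of $\ell\mathbb Z$. It follows that ${\sf j}-1=f_0+c_0+O(\ell^2)$, where $c_0$ is a constant and $f_0$ is the triangular wave with slopes $\pm2\sinh\mu$ which vanishes at the middle of each layer.

The function $f_0$ has mean zero on each layer. Using $[({\sf j}^2-1)e^{-\sf v}]=0$ again, we get $c_0=O(\ell^2)$. Thus $\frac12[({\sf j}-1)^2e^{-\sf v}]=c_*\ell^2+O(\ell^3)$, with $c_*=\frac16n\sinh^2\mu$ as before. Since $\sigma/l_*+c_*l_*^2=e_*$, (\ref{nid}) gives
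$${\sf n}\ge n-(e_*+C\tau)r_1^{2/3}-Cr_1\ge n_0$$
for a suitable $C_0$ and small $r_1$.\fin

\section{Final comments}

\st{Remark 6.1.}Oscillations are necessary for any gain in the exponent. Suppose that the controls $\zeta_T\in{\cal M}$ stay in a compact subset of $L^1(\R^d)$; a fixed wall is an example. Then, for any choice of $R=R(T)$,
$$\limsup_{T\to0}\big(-4DT\log I(\zeta_T)\big)\le L_0^2 .$$
To see this, repeat Remark 3.1 with $\Lambda=\kappa^{1/2}$ and $P=\delta\kappa$, where $\delta$ is small and fixed. In the original variables, the potentials ${\cal G}_R*\zeta_T$ have a common modulus of continuity in $L^1$, the density $q$ is bounded, and the averaging radius $\kappa^{-1/2}$ tends to $0$. So $\int q\,(\bar a\,\overline{a^{-1}}-1)dx\to0$ uniformly in time. The upper limit is then at most $L_0^2+C\delta$, and $\delta$ is arbitrary.

\st{Remark 6.2.}The local action $V=\zeta$ is mentioned in \cite{A1} as a limit case. Theorem 1.1(i) holds for it, with $R=0$ and with $m$ the infimum of $I$ over ${\cal M}\cap C^2(\R^d)$. Indeed, Theorem 3.2 uses only the regularity, the bounds and the support of $V$, and the control in Theorem 5.3 is smooth also for $r=0$. When $L>L_0$, parts (i) and (iii) show that the limits $R\to0$ and $T\to0$ do not commute.

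\st{Remark 6.3.}The nonlinearities enter $L$, $e_*$ and $h$ only through $\beta'(0)$ and $b(0)$, and the shape of the kernel enters only through $\sigma$. The restriction $d\ge3$ was used only to quote the well-posedness and existence results of \cite{A1}.

\st{Remark 6.4.}Theorem 1.2 is an asymptotic statement, in the mean, near the rays with $|\gamma|_\Omega=L_\Omega$. It does not assert that an optimal control is exactly bang-bang or exactly periodic, and it says nothing away from these rays. We have not determined the rate when $R$ is comparable to $T$, nor the second term when $R=O(T^{3/2})$.

\end{document}
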